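# Analyst Privacy Beyond Linear Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private curator that answers very many queries must coordinate its answers, and may thereby expose one analyst's questions to the others. Hsu, Roth and Ullman (STOC 2013) showed how to hide each query from all other analysts, even when they collude. For general queries of sensitivity $1/n$ on $n$ records, their online mechanism has error $\tilde O(n^{-1/10})$ on a fixed query sequence. They asked whether the loss relative to $n^{-1/2}$ is necessary. We show that no polynomial loss is necessary. Our mechanism protects both records and queries, and answers $\exp(n^{o(1)})$ arbitrary low-sensitivity queries with error $n^{-1/2+o(1)}$, even if they are chosen adaptively. The exponent is optimal. The mechanism averages over subsamples of past queries and stops sampling a group of queries together once their joint influence becomes large.

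## 1 Introduction

*Private query answering* lets many analysts study one sensitive database through a curator. The most general standard form allows any *low-sensitivity query*, meaning any function that changes by at most $1/n$ when one of the $n$ records is replaced. Averages over records, called linear queries, are one example. Many statistics in machine learning have low sensitivity but are not linear, such as the minimum empirical risk over a class or its empirical Rademacher complexity. Differential privacy for the records allows error $\tilde O(n^{-1/2})$ on such queries, with polylogarithmic dependence on their number [RR10, HR10, DRV10].

The queries can be sensitive too, since they reveal what an analyst is working on. Dwork, Naor and Vadhan [DNV12] proved that a private curator must keep state to answer substantially more than $n^2$ queries. The answers given to one analyst must therefore depend on the questions of others. This raises the following question:

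> *How much accuracy must a curator give up to hide each query from everyone else, when the queries are arbitrary and arrive online?*

Hsu, Roth and Ullman [HRU13] call this guarantee *one-query-to-many-analyst privacy*. They obtain error $\tilde O(n^{-1/2})$ for linear queries submitted in one batch. Online, their error is $\tilde O(n^{-2/5})$ for linear queries and $\tilde O(n^{-1/10})$ for low-sensitivity queries, and the sequence must be fixed in advance. They leave open whether the online error can be brought down to $\tilde O(n^{-1/2})$. We determine the optimal exponent. Our contributions are as follows.

1. We give an online mechanism that protects records and queries and has error $n^{-1/2+o(1)}$ on arbitrary low-sensitivity queries. Reconstruction attacks [DN03] rule out error $o(n^{-1/2})$ even without query privacy.

2. Both privacy and accuracy hold for adaptively chosen queries.

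3. We develop a way to track individual privacy losses when the loss of one contributor depends on the secrets of others. It keeps a counter for every small group of contributors and removes the group's interaction when that counter is exhausted.

The result has three limitations. The overhead is $n^{o(1)}$, and we do not prove that it can be made polylogarithmic. The mechanism takes exponential time. Finally, the protected unit is one query; we do not address the separate question in [HRU13] about hiding an analyst's entire workload.

Section 1.1 reviews earlier work. Section 2 describes the mechanism. Section 3 gives the privacy definitions and the analysis, with full proofs in the appendices.

### 1.1 Related Work

The mechanism of [DNV12] hides all other analysts' queries from any single analyst and has error $\tilde O(n^{-1/4})$ for linear queries. Collusion and non-linear queries were left open there. Cohen et al. [CDK+26] recently proved an $\Omega(n^{-1/4})$ lower bound for online mechanisms under that definition, which is incomparable to the one studied here. Our definition is that of [HRU13], a form of joint differential privacy [KPRU14]. We extend it to adaptive adversaries using a challenge round, as in [KMM+23].

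Like the median mechanism [RR10] and private multiplicative weights [HR10], our mechanism learns a model of the database and pays for data privacy only when the model is wrong. It uses several models of increasing stability. Training further private predictors on earlier answers also appears in private everlasting prediction [NNSY23].

Paying only for positive tests is the principle of the sparse vector technique and of target charging [CL23]. Kaplan, Mansour and Stemmer [KMS21] delete records that have contributed to too many positive tests, and Feldman and Zrnic [FZ21] develop general individual privacy filters. In these works, a person's charge is computed from that person's data and the public history. In our setting it also depends on other people's secrets, so a deletion can itself leak information.

We use two further ideas. The first-order case of our influence bound is essentially the stability of bagging proved by Soloff, Barber and Willett [SBW24]. Our sampling distribution is a hypergraph version of Shearer's measure [She85, SS05]. Its existence is closely related to the zero-freeness theorem of Galvin et al. [GMP+24], and we include a short proof.

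## 2 Private Query Answering

Let $D\in\mathcal X^n$ be the database, with $\mathcal X$ finite and $n,|\mathcal X|\ge2$. Put $L=n\ln|\mathcal X|$. There are $K\ge4$ rounds, each with a query $q:\mathcal X^n\to[0,1]$ of sensitivity $1/n$. We replace $q$ by $\lfloor nq\rfloor$, at a cost of $1/n$ in the final error. From now on, the query $q_t$ of round $t$ takes values in $\{0,\dots,n\}$ and has sensitivity $1$.

**Parameters.** Fix $\varepsilon,\delta\in(0,1]$ and an integer $d\ge3$, the size of the largest group that we monitor. Set

$$h=\lceil\log_2\log_2K\rceil,\qquad \tau=2K(h+1)(n+3+K^d),\qquad m=4\ln\frac{12\tau}{\delta},\qquad \mu=\frac{\varepsilon}{8\ln(3/\delta)},$$

$$\gamma=\frac{\mu^2}{500\cdot2^dhm^2},\qquad \theta_1=1,\qquad\theta_{r+1}=\gamma\theta_r^2,\qquad \Lambda=\frac1{\theta_{d+1}},\qquad \Gamma=\Lambda^5L,$$

$$\xi_1=\tfrac12L^{-1/(d-1)},\qquad \xi_{k+1}=\xi_k^2,\qquad p_k=\frac{\xi_k}{\Lambda^3},\qquad \eta_k=\frac{p_k}{6\Lambda},$$

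$$w=\frac m\mu\sqrt{2\Gamma/\xi_1},\qquad w_k=4\cdot3^kw.$$

Here $h$ is the number of models, $\eta_k$ is a sampling rate, $\theta_r$ is the budget of a group of size $r$, and $w$ sets the scale of the error. We will often use

$$\Lambda\ge1/\gamma\ge500\cdot2^d,\qquad 1/\Lambda\le\theta_{r+1}\le\gamma\theta_r\quad(1\le r\le d).\tag{1}$$

All randomness comes from coins. A *coin with score $z$* *fires* with probability $1/(1+e^{-mz})$, so its log-odds are $mz$.

**Models.** Round $t$ ends with an interval $E_t$ that is meant to contain $q_t(D)$. The mechanism then stores the set $V_t=\{y\in\mathcal X^n:q_t(y)\notin E_t\}$. Until then, $V_t=\emptyset$. For $S\subseteq[K]$, define a distribution on candidate databases by

$$\pi_S(y)=\frac{\exp(-|\{t\in S:y\in V_t\}|)}{W(S)},$$

where $W(S)$ is the normalizing constant.

There are *levels* $0,\dots,h$. Level $0$ holds the database. Each level $k\ge1$ has its own family $\mathcal F$ of *forbidden* nonempty subsets of $[K]$, initially empty. We omit the level index when it is clear. A set is *free* if it contains no member of $\mathcal F$.

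Every function $g:2^{[K]}\to\mathbb R$ has a unique expansion $g(S)=\sum_{T\subseteq S}\hat g(T)$. Define

$$g[J]=\sum_{T\supseteq J,\ T\text{ free}}\eta^{|T|}\hat g(T).\tag{2}$$

When $\mathcal F$ is empty, $g[\emptyset]$ is the mean of $g$ on a Poisson subsample of rate $\eta$. We think of $g[J]$ as the joint influence of the rounds in $J$. Forbidding a set $I$ makes $g[J]=0$ for all $J\supseteq I$.

Each level $k\ge1$ also keeps a *charge* $c_J$ for every nonempty $J\subseteq[K]$, initially zero. Its *counters* are

$$C_I=\sum_{J\supseteq I,\ |J|\le d}c_J\qquad(1\le|I|\le d).$$

**Tests.** In round $t$, the procedure $\mathrm{Test}_k(H)$ asks level $k$ whether the answer lies in a closed half-line $H$.

- If $k=0$, toss a coin with score $\nu_0(H)-\frac12$, where $\nu_0$ is uniform on $[q_t(D)-\frac w2,\ q_t(D)+\frac w2]$.
- If $k\ge1$, let $g(S)=\pi_S\{y:q_t(y)\in H\}$ and toss a coin with score $g[\emptyset]-\frac12$. If it fires, add $\Lambda^{|J|}g[J]^2$ to $c_J$ for every nonempty $J$.

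The procedure $\mathrm{Scan}_k$ runs $\mathrm{Test}_k((-\infty,v])$ for $v=0,1,\dots,n$ and stops at the first $v$ whose test fires. It returns $[v-1,v]$, with $v=n+1$ if none fires.

> **Algorithm 1.** In each round $t=1,\dots,K$, receive $q_t$ and do the following.
>
> 1. Set $[u,v]\leftarrow\mathrm{Scan}_h$.
> 2. For $k=h-1,\dots,0$:
>    - Widen the interval: $[u,v]\leftarrow[u-w_k,\ v+w_k]$.
>    - Run $\mathrm{Test}_k((-\infty,u])$. If it does not fire, run $\mathrm{Test}_k([v,\infty))$.
>    - If either test fires, level $k$ *objects*: set $[u,v]\leftarrow\mathrm{Scan}_k$.
> 3. Set $E_t=[u-w,\ v+w]$, output its midpoint divided by $n$, and store $V_t$.
> 4. *Audit.* At every level $k\ge1$, for every $I\notin\mathcal F$ with $1\le|I|\le d$, toss a coin with score $C_I/\theta_{|I|}-1$. If it fires, add $I$ to $\mathcal F$.

The audits are performed in a fixed order. The algorithm is well defined for every sequence of coin outcomes, and it tosses at most $\tau/2$ coins. At most two tests fire per level in each round.

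Before turning to the analysis, we address two natural questions about the design.

(i) *Why forbid groups, instead of deleting influential queries?* Suppose queries $i$ and $j$ are influential only when both are present. Deleting $j$ then reveals the presence of $i$, and may change which queries are deleted later. Forbidding $\{i,j\}$ removes only terms of (2) that contain both indices. Every term that avoids $i$ is unchanged, so this decision can be treated as part of the secret of $i$. The same holds for $j$.

(ii) *Why use several levels?* A model that supplies all $K$ answers must be very stable, so it learns slowly. Correcting all its mistakes from the database would cost too much data privacy. Each level instead absorbs most of the corrections needed by the level above it, and few reach level $0$.

## 3 Privacy Analysis

Section 3.1 states two probabilistic tools. Section 3.2 defines the guarantees, and Section 3.3 establishes them for Algorithm 1.

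### 3.1 Preliminaries

Consider two laws $P,Q$ for a bounded-length sequence of coin tosses, with the same stopping rule. Given the outcomes before toss $s$, let $x_s$ be its log-odds under $P$ minus its log-odds under $Q$. The following sparse-vector bound charges only for the coins that fire.

**Lemma 1.** *Suppose that, with $P$-probability at least $1-\delta/2$,*

$$|x_s|\le\mu\ \text{ for all }s,\qquad\sum_{s\text{ fires}}x_s^2\le\mu^2.$$

*Then $P(\mathcal E)\le e^\varepsilon Q(\mathcal E)+\delta$ for every event $\mathcal E$.*

*Proof.* See Appendix A.

The *degree* of a family of sets is the largest number of its members that contain a common element. When the degree is small, $g[\emptyset]$ is still an average of $g$.

**Lemma 2.** *Let $\mathcal F$ be a family of nonempty subsets of a finite set, with degree at most $\Lambda$. For $0\le\rho\le1/(6\Lambda)$, there is a unique distribution $\mathsf S(\mathcal F,\rho)$ on subsets $S$ such that*

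$$\Pr[T\subseteq S]=\rho^{|T|}\,\mathbf 1[T\text{ is free}]\qquad\text{for all }T.$$

*In particular, $g[\emptyset]=\mathbb E\,g(S)$ for $S\sim\mathsf S(\mathcal F,\eta)$.*

*Proof.* See Appendix B.

### 3.2 Data Privacy and Query Privacy

An adversary chooses each query after seeing the earlier answers. Its *view* consists of its own randomness and the answers it receives. Two views are *$(\varepsilon,\delta)$-indistinguishable* if their laws satisfy $P(\mathcal E)\le e^\varepsilon Q(\mathcal E)+\delta$ for every event, in both orders.

**Definition 1.** A mechanism is *$(\varepsilon,\delta)$-data private* if every adversary has $(\varepsilon,\delta)$-indistinguishable views on any two databases that differ in one record.

**Definition 2.** Fix a database and a bit $b$. In one round $i$ of its choice, the adversary submits two queries $q^{(0)},q^{(1)}$. The mechanism processes $q^{(b)}$, and that one answer is withheld. The mechanism is *$(\varepsilon,\delta)$-query private* if, for every database and adversary, the views for $b=0$ and $b=1$ are $(\varepsilon,\delta)$-indistinguishable.

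The adversary in Definition 2 knows the database and controls every other query. For fixed sequences that differ in one query, the definition implies one-query-to-many-analyst privacy under any assignment of rounds to analysts.

### 3.3 Analysis

We first bound the influences (2). We then derive deterministic bounds for runs in which no coin behaves badly. Last, we compare the two runs in Definition 2. These steps are Lemmas 3, 4 and 5.

**Lemma 3.** *Suppose $\mathcal F$ has degree at most $\Lambda$, and $\eta=p/(6\Lambda)$ with $0<p\le1/2$.*

*(a) If $0\le g\le1$, then $\sum_J(2p)^{-|J|}g[J]^2\le1$.*

*(b) If adding one element to $S$ always changes $\phi(S)$ by at most $1$, then $|\phi[I]|\le\eta$ for every nonempty $I$.*

*Proof.* See Appendix C.

By part (a), a test has little total influence, however many queries are stored. Part (b) limits how much progress a model loses when a set is forbidden.

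Call a toss *aberrant* if it fires with score at most $-1/4$, or fails to fire with score at least $1/4$. A run, or an initial segment of one, is *regular* if it has no aberrant toss.

**Lemma 4.** *The following hold throughout any regular initial segment of a run.*

*(a) At each level $k\ge1$, the degree of $\mathcal F$ is at most $\Lambda$, every counter satisfies $C_I\le2\theta_{|I|}$, and each round adds at most $1/\Lambda$ to $\sum_Jc_J$.*

*(b) At each level $k\ge1$, $\sum_{|J|=d+1}c_J\le1/\Lambda$.*

*(c) In each completed round, $E_t$ contains $q_t(D)$ and has length less than $w_h$. In total, at most $2\Gamma/\xi_1$ tests fire at level $0$ in these rounds.*

*Proof.* See Appendix D.

Part (b) is the reason that groups of more than $d$ queries need no audit.

For query privacy, fix the database and a deterministic adversary. We execute the runs for $b=0$ and $b=1$ side by side in a *paired experiment*. Two kinds of coins are *hidden*: the tests of round $i$, and the audits of sets containing $i$ from round $i$ onward. Each run tosses its own hidden coins with its own scores. Every other coin is *shared*: it is tossed once, and both runs use the outcome.

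The shared outcomes determine the queries and intervals of all rounds other than $i$. They also determine which sets avoiding $i$ are forbidden. Hence both runs call for the same sequence of shared coins, though they may assign them different scores.

Let $P_b$ be the law of the experiment when shared coins use the scores of run $b$. Under $P_b$, run $b$ is a true execution of Algorithm 1. Let $x_s$ be the difference in log-odds between $P_0$ and $P_1$. It is zero for hidden coins.

**Lemma 5.** *Consider an initial segment of the paired experiment on which both runs are regular. Then $\sum_{s\text{ fires}}x_s^2\le\mu^2$ on that segment, and the next coin, if any, has $|x_s|\le\mu$.*

*Proof.* See Appendix E.

Combining these lemmas gives the main result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $d\ge3$ and $\ell=\varepsilon^{-1}\ln(nK/\delta)$. Algorithm 1 is $(\varepsilon,\delta)$-data private and $(\varepsilon,\delta)$-query private. For any $K$ adaptively chosen queries of sensitivity $1/n$, with probability at least $1-\delta$, every answer has error at most*

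$$\alpha=(2^d\ell)^{C2^d}\cdot\frac{(n\ln|\mathcal X|)^{\frac12+\frac1{2(d-1)}}}{n}.$$

*Proof.* See Appendix F.

For fixed $d$, the first factor is polynomial in $\ell$. Taking $d=3$ gives error $\tilde O(n^{-1/4})$, which already improves on $\tilde O(n^{-1/10})$. Taking $d=7$ gives $\tilde O(n^{-5/12})$, which also improves on the online bound of [HRU13] for linear queries.

**Corollary 1.** *If $\ell$ and $\ln|\mathcal X|$ are $n^{o(1)}$, both privacy guarantees can be achieved with error $n^{-1/2+o(1)}$. If they are polylogarithmic in $n$, the error is $n^{-1/2+O(1/\log\log n)}$.*

*Proof.* For the first claim, let $d\to\infty$ slowly enough that $2^d(d+\ln\ell)=o(\ln n)$. For the second, take $d=\max\{3,\lfloor\frac12\log_2\log_2n\rfloor\}$. The first factor in Theorem 1 is then $\exp(O(\sqrt{\log n}\,\log\log n))$. ∎

The exponent cannot be improved. Dinur and Nissim [DN03] show that answers to polynomially many subset-sum queries on $\{0,1\}^n$, with normalized error $o(n^{-1/2})$, allow reconstruction of all but $o(n)$ records. These queries have sensitivity $1/n$, and such reconstruction violates data privacy for $\varepsilon\le1$ and small constant $\delta$.

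## A Proof of Lemma 1

Put $\lambda=1/(8\mu)\ge1$. Condition on a history for which the next coin has $x=x_s$ with $|x|\le\mu$. Let $u$ be its firing probability under $P$, and let $\beta$ indicate that it fires. The log-likelihood ratio of its outcome is

$$R_s=x\beta+\ln(1-u+ue^{-x}).$$

Write $\zeta=\lambda x$, so $|\zeta|\le1/8$. Then

$$\begin{aligned}\mathbb E_P\,e^{\lambda R_s-4\zeta^2\beta}&=(1-u+ue^{-x})^\lambda\,(1-u+ue^{\zeta-4\zeta^2})\\&\le\exp\Big(u\big[\lambda(e^{-x}-1)+e^{\zeta-4\zeta^2}-1\big]\Big).\end{aligned}$$

Since $e^a\le1+a+a^2$ for $|a|\le1$,

$$\lambda(e^{-x}-1)\le-\zeta+\zeta^2,\qquad e^{\zeta-4\zeta^2}-1\le\zeta-4\zeta^2+\zeta^2(1-4\zeta)^2\le\zeta-\zeta^2.$$

The expectation is therefore at most $1$. Thus the process

$$\exp\Big(\lambda\sum_sR_s-4\lambda^2\sum_{s\text{ fires}}x_s^2\Big),$$

stopped just before the first coin with $|x_s|>\mu$, is a supermartingale under $P$.

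Let $\mathcal G$ be the event in the hypothesis. On $\mathcal G$, the process is not stopped early, and the subtracted term is at most $1/16$. Markov's inequality gives

$$P\Big(\mathcal G\cap\Big\{\sum_sR_s>\varepsilon\Big\}\Big)\le e^{1/16-\lambda\varepsilon}=e^{1/16}\delta/3\le\delta/2.$$

Outside an event of $P$-probability at most $\delta$, the likelihood ratio is at most $e^\varepsilon$. ∎

## B Proof of Lemma 2

For a family $\mathcal H$ on a finite ground set $\Omega$, let

$$Z(\mathcal H)=\sum_{T\subseteq\Omega,\ T\text{ free for }\mathcal H}(-\rho)^{|T|}.$$

We allow $\emptyset\in\mathcal H$, in which case $Z(\mathcal H)=0$. For $U\subseteq\Omega$, let $\mathcal H/U=\{I\setminus U:I\in\mathcal H\}$, on the ground set $\Omega\setminus U$. A set $T$ is free for $\mathcal H/U$ exactly when $T\cup U$ is free for $\mathcal H$. This operation does not increase the degree.

By Möbius inversion, the equations in the lemma have the unique solution

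$$\Pr[S=U]=\rho^{|U|}Z(\mathcal F/U).$$

The equation for $T=\emptyset$ says that these numbers sum to $1$. To show that they are nonnegative, we prove that every family of degree at most $\Lambda$ satisfies

$$Z(\mathcal H)\ge0,\qquad \rho\,Z(\mathcal H/\{v\})\le Z(\mathcal H)/\Lambda\quad\text{for all }v\in\Omega.\tag{3}$$

We use induction on $|\Omega|$. If $\Omega=\emptyset$, then $Z(\mathcal H)\in\{0,1\}$. Otherwise fix $v\in\Omega$. For a family $\mathcal H'$ on $\Omega\setminus\{v\}$ of degree at most $\Lambda$, and any $I\subseteq\Omega\setminus\{v\}$,

$$Z(\mathcal H'\cup\{I\})=Z(\mathcal H')-(-\rho)^{|I|}Z(\mathcal H'/I)\le(1+1/\Lambda)\,Z(\mathcal H').$$

Indeed, the left side is zero if $I=\emptyset$. Otherwise, $|I|$ applications of the induction hypothesis give $0\le\rho^{|I|}Z(\mathcal H'/I)\le\Lambda^{-|I|}Z(\mathcal H')$.

Let $\mathcal H_0$ consist of the members of $\mathcal H$ that avoid $v$, on the ground set $\Omega\setminus\{v\}$. The family $\mathcal H/\{v\}$ is obtained from $\mathcal H_0$ by adding at most $\Lambda$ sets. All intermediate families have degree at most $\Lambda$. Hence

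$$0\le Z(\mathcal H/\{v\})\le e\,Z(\mathcal H_0).$$

Splitting the free sets according to whether they contain $v$, we get

$$Z(\mathcal H)=Z(\mathcal H_0)-\rho Z(\mathcal H/\{v\})\ge(e^{-1}-\rho)Z(\mathcal H/\{v\})\ge\Lambda\rho\,Z(\mathcal H/\{v\})\ge0,$$

because $(\Lambda+1)\rho\le1/3<e^{-1}$. This proves (3). The last assertion of the lemma follows by taking expectations in $g(S)=\sum_T\hat g(T)\mathbf 1[T\subseteq S]$. ∎

## C Proof of Lemma 3

(a) Let $\rho=1/(6\Lambda)$. For $R\subseteq[K]$, define

$$G(R)=\mathbb E_{S\sim\mathsf S(\mathcal F,\rho)}\,g(S\cap R)=\sum_{T\subseteq R,\ T\text{ free}}\rho^{|T|}\hat g(T).$$

Then $0\le G\le1$. Let $R$ contain each index independently with probability $p$, and put

$$\chi_j=\frac{\mathbf 1[j\in R]-p}{\sqrt{p(1-p)}}.$$

The products $\chi_J=\prod_{j\in J}\chi_j$ are orthonormal. Substituting $\mathbf 1[T\subseteq R]=\prod_{j\in T}\big(p+\sqrt{p(1-p)}\,\chi_j\big)$ and $\eta=p\rho$ gives

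$$G=\sum_J\Big(\frac{1-p}{p}\Big)^{|J|/2}g[J]\,\chi_J.$$

The claim follows from $\mathbb E\,G^2\le1$ and $(1-p)/p\ge1/(2p)$.

(b) If $I$ is not free, then $\phi[I]=0$. Otherwise Lemma 2 applies to $\mathcal F/I$. For $S$ disjoint from $I$, let

$$\partial_I\phi(S)=\sum_{U\subseteq I}(-1)^{|I\setminus U|}\phi(S\cup U)=\sum_{T\subseteq S}\hat\phi(T\cup I).$$

Then $\phi[I]=\eta^{|I|}\,\mathbb E_{S\sim\mathsf S(\mathcal F/I,\eta)}\,\partial_I\phi(S)$. Pairing the sets $U$ that differ in one fixed element of $I$ shows that $|\partial_I\phi|\le2^{|I|-1}$. Therefore $|\phi[I]|\le\eta(2\eta)^{|I|-1}\le\eta$. ∎

## D Proof of Lemma 4

**Step 1: counters and degrees.** Fix a level $k\ge1$. We prove (a) by induction along the segment. While the degree is at most $\Lambda$, Lemma 3(a) and $2p\Lambda\le1$ give, for every test,

$$\sum_{J\ne\emptyset}\Lambda^{|J|}g[J]^2\le2p\Lambda,\qquad\sum_{|J|=d+1}\Lambda^{|J|}g[J]^2\le(2p\Lambda)^{d+1}.\tag{4}$$

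A round therefore adds at most $4p\Lambda\le1/\Lambda$ to the total charge.

If $I$ is forbidden at the start of a round, then $C_I$ does not change. Otherwise $C_I<\frac54\theta_{|I|}$ at that time, because either this is the first round or the last audit of $I$ did not fire. By (1), the counter stays at most $2\theta_{|I|}$ during the round.

Regularity and (1) also show that every forbidden set, including a newly forbidden one, satisfies

$$C_I>\tfrac34\theta_{|I|}\ge2^d/\Lambda.\tag{5}$$

For each index $j$, we have $\sum_{I\ni j}C_I\le2^{d-1}C_{\{j\}}\le2^d$. Hence at most $\Lambda$ forbidden sets contain $j$. This completes the induction.

In Steps 2–4, we count only completed rounds. Let $N_k$ be the number of tests that fire at level $k$. Since $\sum_IC_I\le2^d\sum_Jc_J$, inequalities (4) and (5) give

$$|\mathcal F|\le2p_k\Lambda^2N_k.\tag{6}$$

**Step 2: intervals.** Fix a round $t$. For $k\ge1$, let $\nu_k$ be the law of $q_t(y)$ when $S\sim\mathsf S(\mathcal F,\eta_k)$ and $y\sim\pi_S$, using the state at the start of the round. This law exists by (a). At every level, $\mathrm{Test}_k(H)$ has score $\nu_k(H)-\frac12$. Thus $\nu_k(H)>\frac14$ if the test fires, and $\nu_k(H)<\frac34$ if it does not.

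Say that level $k$ *meets* $[u,v]$ if

$$\nu_k((-\infty,v])\ge\tfrac14\qquad\text{and}\qquad\nu_k([u,\infty))\ge\tfrac14.$$

Level $k$ meets the output of $\mathrm{Scan}_k$. For the boundary cases $v=0$ and $v=n+1$, this uses $\nu_k([0,\infty))\ge\frac12$ and $\nu_k((-\infty,n])\ge\frac12$. If level $k$ does not object, it meets the widened interval. So each level meets the interval that it passes on.

In particular, level $0$ meets the final $[u,v]$, which gives $u-w/4\le q_t(D)\le v+w/4$. Hence $E_t$ contains the whole support of $\nu_0$, including $q_t(D)$.

If $\mathrm{Scan}_k$ is called in the round, then the length of $E_t$ is at most

$$1+2\sum_{j=0}^{k-1}w_j+2w=w_k+1-2w<w_k,\tag{7}$$

since $w\ge1$. Taking $k=h$ proves the first statement of (c).

Say that level $k$ *errs* if $\nu_k(\mathbb R\setminus E_t)\ge\frac14$, and let $M_k$ count the rounds in which it errs. We have shown that $M_0=0$.

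Suppose level $k$ receives $[u,v]$ and objects through its upper test. Then

$$\nu_k([v+w_k,\infty))\ge\tfrac14,\qquad\nu_{k+1}((-\infty,v])\ge\tfrac14.$$

By (7), $E_t$ misses one of these two half-lines, so level $k$ or level $k+1$ errs. The lower test is symmetric. Below level $h$, tests fire only in rounds where that level objects. Therefore

$$N_k\le2(M_k+M_{k+1})\quad(0\le k<h),\qquad N_h\le K\le\xi_h^{-2}.\tag{8}$$

The last inequality holds because $\xi_h^{-2}\ge2^{2^h}$.

**Step 3: progress.** Fix a level $k\ge1$. Put $\phi(S)=\ln W(S)$ and $\Phi=\phi[\emptyset]$. Initially $\Phi=L$. By Step 2, $D$ belongs to no $V_t$, so $W(S)\ge1$. Lemma 2 then gives $\Phi\ge0$.

Adding an element to $S$ changes $\phi(S)$ by at most $1$. Forbidding a set $I$ changes $\Phi$ by $-\phi[I]$, so it raises $\Phi$ by at most $\eta_k$, by Lemma 3(b).

Next consider storing $V_t$. Until this moment, no tested function depends on whether $t\in S$. All counters of sets containing $t$ are zero, so by (5) none of these sets is forbidden. The inclusion probabilities in Lemma 2 therefore factor: the event $t\in S$ has probability $\eta_k$ and is independent of $S\setminus\{t\}$. Storing $V_t$ thus decreases $\Phi$ by

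$$\eta_k\,\mathbb E\Big[-\ln\big(1-(1-e^{-1})\,\pi_{S\setminus\{t\}}(V_t)\big)\Big]\ge\frac{\eta_k}{2}\,\nu_k(\mathbb R\setminus E_t).$$

This is nonnegative, and it is at least $\eta_k/8$ when level $k$ errs. Summing the changes gives $\eta_kM_k/8\le L+\eta_k|\mathcal F|$. By (6) and (1),

$$M_k\le\frac{48\Lambda^4L}{\xi_k}+\frac{16\xi_kN_k}{\Lambda}\le\frac1{10}\Big(\frac\Gamma{\xi_k}+\xi_kN_k\Big).\tag{9}$$

**Step 4: combining the levels.** We claim that $M_k\le\Gamma/\xi_k$ for $1\le k\le h$. For $k=h$, this follows from (8), (9) and $\Gamma\ge1$. If it holds for $k+1$, then $\xi_{k+1}=\xi_k^2$ gives

$$M_k\le\frac1{10}\Big(\frac{3\Gamma}{\xi_k}+2M_k\Big),$$

which proves it for $k$. In particular, $N_0\le2M_1\le2\Gamma/\xi_1$, completing (c).

For $k\ge1$, we also get $N_k\le4\Gamma/\xi_k^2$. An unfinished round adds at most two fired tests, so the segment contains at most $5\Gamma/\xi_k^2$ of them. By (4),

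$$\sum_{|J|=d+1}c_J\le\frac{5\Lambda^5L}{\xi_k^2}\Big(\frac{2\xi_k}{\Lambda^2}\Big)^{d+1}=10\cdot2^d\,\Lambda^{3-2d}\,L\xi_k^{d-1}\le\frac1\Lambda.$$

Here we used $L\xi_k^{d-1}\le1$, $d\ge3$ and (1). This proves (b). ∎

## E Proof of Lemma 5

Before round $i$, the two runs agree. Shared tests at level $0$ also have the same score in both runs. For every other shared coin, we define a reference score that is common to the two runs, and bound each run's deviation from it. Fix one run and one level $k\ge1$.

**Reference scores.** For a shared test with function $g$, let $g^\circ(S)=g(S\setminus\{i\})$. Its expansion consists of the terms of $g$ that avoid $i$. Hence

$$g^\circ[J]=\begin{cases}g[J]-g[J\cup\{i\}],&i\notin J,\\0,&i\in J.\end{cases}\tag{10}$$

The function $g^\circ$ does not depend on $V_i$. Also, whether a set avoiding $i$ is free depends only on the forbidden sets that avoid $i$. So all the numbers $g^\circ[J]$ are the same in both runs. The reference score of the test is $g^\circ[\emptyset]-\frac12$.

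For $I\not\ni i$, let

$$C_I^\circ=\sum_g\ \sum_{J\supseteq I,\ |J|\le d}\Lambda^{|J|}g^\circ[J]^2.$$

Here and below, $\sum_g$ ranges over the shared tests that have fired at this level, and each bracket is evaluated at the time of its test. The reference score of an audit of $I$ is $C_I^\circ/\theta_{|I|}-1$. It too is the same in both runs.

**Tests.** By (10), a shared test deviates from its reference score by $g[\{i\}]$. Lemmas 3(a) and 4(a) give

$$g[\{i\}]^2\le2p\le\gamma,\qquad\sum_gg[\{i\}]^2\le C_{\{i\}}/\Lambda\le2\gamma.\tag{11}$$

The first bound also applies to the next coin, if that coin is a shared test.

**Audits.** Fix $I\not\ni i$, with $r=|I|\le d$. Let $A_I$ be the part of $C_I$ added in round $i$, and let

$$B_I=\sum_{J\supseteq I\cup\{i\},\ |J|\le d+1}c_J.$$

Write $\mathcal J=\{J\supseteq I:\ i\notin J,\ |J|\le d\}$. Expanding the squares in (10) gives

$$\begin{aligned}C_I-C_I^\circ={}&A_I+\sum_g\sum_{\substack{J\supseteq I\cup\{i\}\\|J|\le d}}\Lambda^{|J|}g[J]^2-\sum_g\sum_{J\in\mathcal J}\Lambda^{|J|}g[J\cup\{i\}]^2\\&+2\sum_g\sum_{J\in\mathcal J}\Lambda^{|J|}g[J]\,g[J\cup\{i\}].\end{aligned}$$

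The first double sum lies in $[0,B_I]$, and the second lies in $[0,B_I/\Lambda]$. Applying Cauchy–Schwarz to the third, we obtain

$$|C_I-C_I^\circ|\le A_I+B_I+2\sqrt{C_IB_I/\Lambda}.\tag{12}$$

Lemma 4 and (1) give

$$A_I\le1/\Lambda\le\theta_{r+1},\qquad C_I\le2,\qquad B_I\le3\theta_{r+1}.$$

For the last bound, sets $J$ of size at most $d$ contribute $C_{I\cup\{i\}}\le2\theta_{r+1}$ if $r<d$, and nothing if $r=d$. Sets of size $d+1$ contribute at most $1/\Lambda$.

Squaring (12) and using $\theta_{r+1}=\gamma\theta_r^2$, we get

$$\Big(\frac{C_I-C_I^\circ}{\theta_r}\Big)^2\le\frac{3\,(A_I^2+B_I^2+4C_IB_I/\Lambda)}{\theta_r^2}\le3\gamma\,(A_I+11B_I).\tag{13}$$

Both $A_I$ and $B_I$ are nondecreasing in time. Thus (13) remains true for every audit of $I$ when its right side is evaluated at the end of the segment.

Each charge is counted by at most $2^d$ sets $I\not\ni i$ in each of the following sums. By Lemma 4,

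$$\sum_{I\not\ni i}A_I\le2^d/\Lambda\le2^d,\qquad\sum_{I\not\ni i}B_I\le2^d\big(C_{\{i\}}+1/\Lambda\big)\le3\cdot2^d.$$

The right sides of (13) therefore sum to at most $102\cdot2^d\gamma$. At most one audit of each set fires, so this bounds the total squared deviation of the shared audits that fire. It also bounds the squared deviation of the next coin, if that coin is a shared audit.

**Conclusion.** Together with (11), the total squared deviation of fired shared coins is at most $104\cdot2^d\gamma$ for each run and level. If a coin has scores $z_0,z_1$ in the two runs and reference score $z^\circ$, then

$$x_s^2\le2m^2\big((z_0-z^\circ)^2+(z_1-z^\circ)^2\big).$$

Summing over both runs and all levels gives

$$\sum_{s\text{ fires}}x_s^2\le416\cdot2^dhm^2\gamma\le\mu^2.$$

The bounds for the next coin give $x_s^2\le\mu^2$ in the same way. ∎

## F Proof of Theorem 1

It suffices to consider deterministic adversaries, since all three guarantees are preserved by averaging over the adversary's randomness.

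**Accuracy.** Given any history, the next toss is aberrant with probability at most $e^{-m/4}=\delta/(12\tau)$. The run is therefore regular with probability at least $1-\delta/2$. By Lemma 4(c), every answer in a regular run has error at most

$$\frac{w_h/2+1}{n}\le\frac{3^{h+1}w}{n}=\frac{2\cdot3^{h+1}m\,\Lambda^{5/2}}{\mu}\cdot\frac{L^{\frac12+\frac1{2(d-1)}}}{n}.$$

This includes the initial rounding. We have $\ell\ge2$, $3^h=O(\ell^2)$, $m=O(d\ell)$ and $1/\mu=O(\ell)$. Hence $1/\gamma=(2^d\ell)^{O(1)}$. Since $\Lambda=\gamma^{-(2^d-1)}$, the stated bound follows.

**Data privacy.** Compare the laws of all coin outcomes on two neighboring databases. The earlier outcomes determine the current query and all stored sets, charges and forbidden families. Thus only tests at level $0$ can have different scores.

Replacing a record shifts $\nu_0$ by at most $1$, so the log-odds of such a test change by at most $m/w\le\mu$. In a regular run, Lemma 4(c) gives

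$$\sum_{s\text{ fires}}x_s^2\le\frac{2\Gamma}{\xi_1}\cdot\frac{m^2}{w^2}=\mu^2.$$

Lemma 1 applies in both orders. The adversary's view is a function of the coin outcomes, so the mechanism is data private.

**Query privacy.** The paired experiment has at most $\tau$ coins. Run it under $P_b$, and condition on both runs being regular so far. By Lemma 5, the actual log-odds of the next coin are within $\mu\le1$ of the log-odds assigned by each run that uses it. So the toss is aberrant for at least one run with probability at most $2e^{1-m/4}$.

Both runs therefore remain regular to the end, except with probability at most

$$2\tau e^{1-m/4}=e\delta/6\le\delta/2.$$

On this event, Lemma 5 applied to every initial segment verifies the hypothesis of Lemma 1. Hence $P_b(\mathcal E)\le e^\varepsilon P_{1-b}(\mathcal E)+\delta$ for every event $\mathcal E$ and both values of $b$.

The adversary's view is the same function of the shared outcomes under either law. Under $P_b$, it is distributed as in Definition 2 with bit $b$. The mechanism is therefore query private. ∎
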